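# Correcting Sequential Bias from the Final Standings Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential evaluation model of Wang and Pananjady, a judge scores each of $n$ candidates by its normalized rank among those seen so far, with noise of size at most $\delta$. Their correction of the resulting bias reads the numerical scores. We ask what can be done from the final standings alone, as is necessary when the scores are withheld or the judge's scale is unknown. For a random arrival order, the standings have normalized footrule error of order at least $n^{-1/2}$, even without noise. We show that the optimal error after correction is nevertheless $\Theta(\delta+1/n)$, attained by a tuning-free algorithm in $O(n\log n)$ time. For $\delta\gtrsim 1/n$, this is the rate achievable with the scores themselves. When the judge has prior experience of $n_0\ll n/\log^2 n$ candidates, there is a sharp threshold. The minimax error over independent noise is $\Theta(\delta+1/n)$ if $\delta n_0$ stays below $1/2$ by any fixed margin, and $\Theta(\delta+n^{-1/2})$ if $\delta n_0\ge 1/2$. When $\delta n_0$ is small, the standings also reveal $n_0$ exactly, with high probability.

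## 1 Introduction

Suppose that a music competition has just ended. You know the order in which the candidates played, and you can read the final standings. You also know that the judge had to score each performance before hearing the later ones. Can you produce a better ranking than the one that was announced?

Wang and Pananjady [11] give a model in which this question can be made precise. A candidate who arrives at position $t$, and is the $r$th lowest so far, receives the score $r/(t+1)$ plus noise. Their estimator multiplies each score by $t+1$, rounds, and inserts the candidate at the resulting place in a list. For a random arrival order and noise bounded by $\delta\gtrsim1/n$, it attains the optimal error $\Theta(\delta)$. There are two reasons to want a correction that does not use the scores.

1. **The scale may be unknown.** A judge may reason as the model prescribes but use only part of the scale, or stretch its top end. An unknown increasing transformation defeats the rounding step. It leaves the standings unchanged.

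2. **The scores may not be released.** Committees often publish only an ordered list.

There is a natural reason to expect little from the standings. The ranks of $n$ independent uniform variables locate their values only to within $n^{-1/2}$. An uncertainty of this size is already as large as the bias we hope to remove.

In this work, we show that this barrier can be passed. The noiseless scores lie on grids, and early candidates have coarse grids. Their scores can be identified exactly from the standings, and then serve as reference points for candidates with finer grids. Repeating this step gives error $O(\delta+1/n)$, which is optimal (Section 4). Without noise, the average candidate ends up a bounded number of places from its true rank, compared with at least order $\sqrt n$ places in the standings.

We then consider judges with prior knowledge, whose grids are fine from the start (Section 5). Here the optimal error jumps by a polynomial factor when the product of the noise level and the prior size reaches $1/2$. No such jump occurs when the scores are observed. We also show how to recover an unknown prior size. Section 6 discusses limitations, and Section 7 contains the proofs.

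## 2 Related work

### 2.1 Bias and calibration in evaluation

**Sequential bias.** Order effects in judged competitions are well documented; see, for example, [2]. Our model, its extension to prior knowledge, and the insertion algorithm are from [11]. That paper also proposes a non-parametric model, but its estimation guarantees require a known scale and no prior. It uses the standings as a baseline. To our knowledge, recovering the true ranking from the standings has not been studied.

**Arbitrary miscalibration.** Wang and Shah [12] represent a reviewer's scale by an arbitrary increasing function, as we do. In their setting, a single noiseless reviewer ranks items correctly, and the difficulty is to combine reviewers. Here a single noiseless judge already produces a wrong ranking.

### 2.2 Online ranking and signal recovery

**Secretary ranking.** Assadi, Balkanski and Paes Leme [1] show that irrevocably assigning $n$ randomly ordered items to $n$ places costs $\Theta(n^{3/2})$ inversions. This is $\Theta(n^{-1/2})$ in our normalization. We use their device of randomizing relative ranks to obtain independent uniform variables.

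**Phase unwrapping and dither.** Rounding a measurement relative to an already resolved neighbor is the principle of phase unwrapping [7, 3]. Resolving a sequence of increasingly fine measurements is also classical [6]. The noise in our threshold lower bound is the uniform dither of quantization theory [10]. Our problem differs in that no numerical measurement is observed.

## 3 Modeling standings: Setup and intuition

Throughout, $n\ge4$, $0\le n_0\le n$ and $0\le\delta\le1$. The judge first sees $n_0$ prior items and then the $n$ items to be ranked. Let $\pi^*$ be the true ranking of all $N=n_0+n$ items, with larger values being better. We take $\pi^*$ uniformly at random. The target $\gamma^*$ is the ranking that $\pi^*$ induces on the last $n$ items.

Item $t\in[n]$ is the $m_t$th item seen, where $m_t=n_0+t$. Its relative rank is
$$r_t^*=|\{i\le m_t:\pi^*(i)\le\pi^*(m_t)\}|.$$
The relative ranks are independent, and $r_t^*$ is uniform on $[m_t]$. With $q_t=m_t+1$, the noiseless, noisy and reported scores are
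$$x_t=\frac{r_t^*}{q_t},\qquad z_t=x_t+\epsilon_t,\qquad y_t=g(z_t),$$
where $g$ is an unknown strictly increasing function. The parametric model of [11] is the case $g(z)=z$.

We observe only the *standings* $\sigma$, the ranking of $[n]$ induced by $y$, with ties broken by arrival order. The standings do not depend on $g$. We say that $s$ stands below $t$ if $\sigma(s)<\sigma(t)$.

The noise is *bounded* if $|\epsilon_t|\le\delta$ for every $t$. Bounded noise may depend on $\pi^*$ in any way. It is *independent* if, in addition, $\pi^*,\epsilon_1,\dots,\epsilon_n$ are mutually independent. We use the normalized Spearman's footrule $d_{\rm SF}(\gamma,\gamma')=n^{-2}\|\gamma-\gamma'\|_1$ and the minimax risk
$$R(n,n_0,\delta)=\inf_{\hat\gamma}\ \sup_{\text{independent noise}}\ \mathbb E\,d_{\rm SF}(\hat\gamma(\sigma),\gamma^*).$$

Each of our estimators first computes estimates $\tilde x_t$ of the noiseless scores. It then calls the insertion algorithm of [11], denoted $\mathrm{Insert}(\tilde x)$. This algorithm starts from a list of $n_0$ placeholders. For $t=1,\dots,n$, it inserts item $t$ at the place $\hat r_t\in[m_t]$ nearest to $q_t\tilde x_t$. It then deletes the placeholders. It takes $O(n\log n)$ time [11, Proposition 4].

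**An example.** Let $n=6$ and $n_0=\delta=0$. Suppose that the standings, from worst to best, list the items as $5,6,4,1,2,3$.

Since $x_1=1/2$, we must have $x_2=2/3$ and $x_3=3/4$. The inequalities $1/6\le x_5\le x_6\le x_4\le1/2$ force $x_4=2/5$, $x_6=2/7$ and $x_5=1/6$. Insertion gives the true order $5,6,1,4,2,3$. Thus the standings put item 1 above item 4, and also prove that item 4 is better.

## 4 Theoretical results

Unless stated otherwise, $c$ and $C$ denote positive universal constants, which may change from line to line.

### 4.1 Two natural baselines are inaccurate even without noise

One baseline accepts the standings. Another treats the normalized standings as scores and corrects them by insertion.

**Proposition 1.** *Let $n_0=\delta=0$ and $n\ge C$. Both $\sigma$ and $\mathrm{Insert}(\sigma/(n+1))$ have expected footrule error at least $cn^{-1/2}$.*

Section 7.2 contains the proof. Both baselines change little when each score is smeared over its grid cell. After this smearing, no estimator can beat $n^{-1/2}$.

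### 4.2 Our proposed estimator

We measure positions in the standings against the late items $L=\{s\in[n]:s>n/2\}$, whose scores are nearly uniform. Define
$$p_t=\frac{|\{s\in L:\sigma(s)\le\sigma(t)\}|}{|L|},\qquad D_t=p_t-x_t.$$
The quantity $p_t$ is observed. The *offset* $D_t$ is unknown and typically of order $n^{-1/2}$ or more. However, items that stand close together have nearly equal offsets.

Add a dummy item $0$ at the bottom of the standings, with $x_0=p_0=D_0=0$. Define the nested sets
$$B_k=\{t\in\{0,\dots,n\}:t<2^k(n_0+1)\},\qquad k\ge0.$$

> **Algorithm 1: Coarse-to-fine rounding.**
>
> 1. Give each item a parent. For $t\in B_0\setminus\{0\}$, the parent is the nearest item of $B_0$ standing below $t$. For $t\in B_{k+1}\setminus B_k$, it is the nearest item of $B_k$ standing below $t$.
> 2. Set $\tilde x_0=0$. Visit $B_0\setminus\{0\}$ from bottom to top, and then the other items in arrival order. For an item $t$ with parent $a$, let $\tilde x_t$ be the multiple of $1/q_t$ nearest to $\tilde x_a+p_t-p_a$.
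> 3. Output $\mathrm{Insert}(\tilde x)$.

Each set $B_k$ requires one pass through the standings, so the running time is $O(n\log n)$. The algorithm does not use $\delta$.

### 4.3 Guarantees

Write $\tau=\min\{1/\delta,\ n/\log^2n\}$, with $1/0=\infty$.

**Theorem 1.** *Suppose that the noise is bounded and $n_0\le c\tau$. The output $\hat\gamma$ of Algorithm 1 satisfies*
$$\mathbb E\,d_{\rm SF}(\hat\gamma,\gamma^*)\le C\Big(\delta+\frac1n\Big).$$
*With probability at least $1-Cn^{-2}$, it also orders the first $\lfloor c\tau\rfloor$ items correctly among themselves.*

The theorem is proved in Section 7.3. Its condition on $n_0$ always holds when there is no prior.

For intuition, suppose that the first $M$ scores are known. A typical item lies within about $1/M$ of one of them. Over this distance, the offset changes by about $\delta+(Mn)^{-1/2}$. This is less than the grid spacing of the next $M$ items until $M$ reaches order $\min\{1/\delta,n\}$. If a rounding step fails, the later roundings add only a geometric series to the error.

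**Theorem 2.** *If $n\ge C$ and $n_0\le cn$, then $R(n,n_0,\delta)\ge c(\delta+1/n)$.*

See Section 7.4 for the proof. The term $\delta$ extends [11, Theorem 2] to positive prior sizes by the same method. The term $1/n$ is specific to the standings: a late score can often move by one grid step without passing any other score.

Thus, for $n_0=0$ and $\delta\gtrsim1/n$, losing the scores costs only a constant factor.

## 5 The effect of prior knowledge

### 5.1 A sharp threshold

For a judge with prior size $n_0$, even the coarsest grid has spacing about $1/n_0$. Noise of size $1/(2n_0)$ can therefore erase every grid. The next theorem shows that smaller noise, by any fixed margin, leaves the rate of Theorem 1 intact.

**Theorem 3.** *Fix $\theta\in(0,1/2)$, and let $c,C$ depend on $\theta$. Suppose that $n\ge C$ and $n_0\le cn/\log^2n$.*

*(a) If $\delta n_0\le\theta$, then $c(\delta+n^{-1})\le R(n,n_0,\delta)\le C(\delta+n^{-1})$.*

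*(b) If $\delta n_0\ge1/2$, then $c(\delta+n^{-1/2})\le R(n,n_0,\delta)\le C(\delta+n^{-1/2})$.*

*Both upper bounds are attained in polynomial time.*

We prove this in Section 7.5. For example, let $n_0=\lfloor n^{0.9}\rfloor$. The risk is of order $n^{-0.9}$ at $\delta=0.49/n_0$, and of order $n^{-0.5}$ at $\delta=0.5/n_0$. If the scores $z_t$ were observed, the error would be $O(n^{-0.9})$ in both cases, by Lemma 1 below.

Near the threshold, a single rounding step is unreliable. We use instead the narrow gaps that the noise leaves between grid points. A correct estimate of the offset puts no early score in such a gap.

Let $\langle v\rangle$ denote the distance from $v$ to the nearest integer, and set
$$h=\frac1{n_0},\qquad \alpha=\frac{1/2-\theta}{14},\qquad M=\Big\lfloor\frac{\alpha^2n_0}{100\log n}\Big\rfloor.$$
Call the items $1,\dots,\lfloor\alpha n_0\rfloor-1$ *anchors*. The following algorithm is needed only when $n_0>\sqrt n$.

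> **Algorithm 2: Tracking the offset.**
>
> 1. For $j\in[M]$, form the block $P_j=\{t\in[n]:(j-1)/M\le p_t<j/M\}$. Put items with $p_t=1$ in $P_M$.
> 2. Find $d_2,\dots,d_{M-1}\in\alpha h\mathbb Z$ such that $|d_2|\le5h$, consecutive terms differ by at most $2\alpha h$, and $\langle q_t(p_t-d_j)\rangle\le\theta+4\alpha$ for every anchor $t\in P_j$ with $2\le j\le M-1$. If there is no such sequence, set every $d_j=0$.
> 3. Set $d_1=d_2$, $d_M=d_{M-1}$, and $\tilde x_t=p_t-d_j$ for $t\in P_j$. Output $\mathrm{Insert}(\tilde x)$.

Step 2 is a search for a path in a layered graph of polynomial size. The analysis finds one positive and one negative error value that are rejected in all blocks simultaneously. A slowly varying sequence that starts between these two values must stay between them.

### 5.2 Estimating the prior size

Wang and Pananjady suggest tuning $n_0$ by comparing several evaluators, and leave the analysis to future work. At low noise, the standings of a single evaluator suffice.

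**Proposition 2.** *Suppose that the noise is bounded and $n_0\le c\tau$. There is a polynomial-time estimator $\hat n_0$, using only $\sigma$ and $\delta$, such that*
$$\mathbb P(\hat n_0\ne n_0)\le C(e^{-c\tau}+n^{-2}).$$
*Consequently, the error $O(\delta+1/n)$ is attainable without knowing $n_0$.*

The estimator is constructed in Section 7.6. It tries each possible prior size and keeps the one that requires the least total rounding.

## 6 Discussion

Sequential scoring distorts the standings, but it also leaves enough structure in them to undo most of the distortion. Prior experience makes that structure finer, and hence easier for noise to erase.

**Limitations and open problems.** The improvement over the rate $\delta+n^{-1/2}$ requires $\delta\ll n^{-1/2}$. It also relies on the parametric model holding up to one fixed transformation $g$. Our constants are large, and we make no claim about small competitions with noisy human judges.

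The threshold $1/2$ concerns the worst independent noise, whose law may vary with the position. For noise that may depend on the ranking, our results place the transition only between a small constant and $1/2$. We also leave open the exact risk for identically distributed noise above the threshold, the range $n_0\gg n/\log^2n$, and the entry-wise error.

## 7 Proofs

### 7.1 Notation and preliminaries

We write $X\lesssim Y$ for $X\le CY$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The length of an interval $J$ is $|J|$.

Let $\mathrm{KT}(\gamma,\gamma')$ count the pairs that two rankings order differently, and let $\bar r_t(\gamma)=|\{s\le t:\gamma(s)\le\gamma(t)\}|$. We use the inequalities
$$\sum_t|\bar r_t(\gamma)-\bar r_t(\gamma')|\le \mathrm{KT}(\gamma,\gamma')\le\|\gamma-\gamma'\|_1\le2\,\mathrm{KT}(\gamma,\gamma').\tag{1}$$
The first is from [8] (see also [11, Lemma 3]), and the others are from [4].

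**A coupling with uniform variables.** Let $V_1,\dots,V_n$ be uniform on $(0,1)$, independent of each other and of everything else. As in [1], set
$$w_t=(r_t^*-V_t)/m_t.$$
These variables are i.i.d. uniform on $(0,1)$. Both $w_t$ and $x_t$ lie in $((r_t^*-1)/m_t,\ r_t^*/m_t)$. Hence, for every interval $J$,
$$|w_t-x_t|<\frac1{m_t},\qquad \Big|\mathbb P(x_t\in J)-|J\cap[0,1]|\Big|\le\frac2{m_t}.\tag{2}$$

Put $\eta=\delta+2/n$. Let $G$ be the empirical distribution function of $(w_s)_{s\in L}$, and let $H(v)=G(v)-\mathbb P(w_1\le v)$. For $s\in L$ we have $|z_s-w_s|<\eta$, so $G(x_t-2\eta)\le p_t\le G(x_t+2\eta)$. Therefore, for $0\le t\le n$,
$$H(x_t-2\eta)-2\eta\le D_t\le H(x_t+2\eta)+2\eta.\tag{3}$$

**Two auxiliary lemmas.** Both are proved in Appendix A. The first converts score errors into ranking errors, and allows the estimated scores to depend on later items.

**Lemma 1.** *For any random vector $\tilde x$,*
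$$\mathbb E\,d_{\rm SF}(\mathrm{Insert}(\tilde x),\gamma^*)\le\frac Cn\sum_{t=1}^n\big\|\min\{|\tilde x_t-x_t|,1\}\big\|_{L^2}.$$

The second underlies our lower bounds of order $n^{-1/2}$. Define
$$S(\gamma)=\sum_{s<t}\operatorname{sgn}(\gamma(t)-\gamma(s))=\sum_t(2\bar r_t(\gamma)-t-1),\qquad Z=\sum_t\big(w_t-\tfrac12\big).$$
By (1),
$$|S(\gamma)-S(\gamma')|\le2\|\gamma-\gamma'\|_1.\tag{4}$$

**Lemma 2.** *Let $\sigma'$ be a random ranking. Suppose that some random variable $Z'$ is conditionally symmetric about zero given $\sigma'$, and that $\|Z'-Z\|_{L^2}\le\sqrt n/400$. Then every function $\Phi$ satisfies $\mathbb E|\Phi(\sigma')-S(\gamma^*)|\ge cn^{3/2}$.*

### 7.2 Proof of Proposition 1

Let $\sigma'$ be the ranking of $w_1,\dots,w_n$. The variable $Z$ is symmetric. It is a function of the order statistics of $w$, so it is independent of $\sigma'$. Thus Lemma 2 applies with $Z'=Z$.

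If $\sigma$ and $\sigma'$ disagree on a pair $s<t$, then $|w_s-w_t|\le2/s$ by (2). This has probability at most $4/s$. By (1), it follows that $\mathbb E\|\sigma-\sigma'\|_1\lesssim n\log n$.

Let $\Phi(\sigma)$ be the value of $S$ at the output of either baseline. Then
$$|\Phi(\sigma)-\Phi(\sigma')|\le2\|\sigma-\sigma'\|_1+2n.$$
For the first baseline, this follows from (4). For the second, each $\hat r_t$ changes by at most $|\sigma(t)-\sigma'(t)|+1$. Hence
$$\mathbb E|\Phi(\sigma)-S(\gamma^*)|\ge cn^{3/2}-Cn\log n,$$
and (4) gives the claim. ∎

### 7.3 Proof of Theorem 1

We first show that neighbors have nearly equal offsets.

**Lemma 3.** *Let $\beta\in(0,1)$, and let $M$ be a positive integer with $M\eta\le\beta/20$. Let $B\subseteq\{0,\dots,n\}$ be a fixed set containing $0$ and all integers in $[M/2,M)$. Fix $t\in[n]$, and let $a$ be the nearest item of $B$ standing below $t$. Under bounded noise,*
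$$\mathbb P(|D_t-D_a|\ge\beta/M)\le C_\beta\exp\big(-c_\beta\sqrt{n/M}\big).$$

*Proof.* Put $h=1/M$, $\lambda=\sqrt{n/M}$ and $\ell=\lambda h$. We may assume $\lambda\ge16$. Condition on $x_t=u$.

We always have $x_a\le u+2\delta$. We claim that $x_a\ge u-\ell-2\delta$ except with probability $e^{-\lambda/8}$. This is immediate if $u\le\ell$.

Otherwise $\ell<1$, so $M>16$, and there are at least $M/4$ integers $s\ne t$ in $[M/2,M)$. Suppose that one of them has $w_s\in[u-\ell+2h,\ u-3h]$. Then $x_s\in(u-\ell,u-h)$ by (2). As $2\delta<h$, item $s$ stands below $t$, and so $x_a\ge x_s-2\delta$. The probability that no such $s$ exists is at most $(1-\ell/2)^{M/4}\le e^{-\lambda/8}$. This proves the claim.

When the claimed inequality holds, (3) gives
$$|D_t-D_a|\le4\eta+\sup_{v,v'\in J}|H(v)-H(v')|,\qquad J=[u-2\ell,u+2\ell].$$
If $t\in L$, replace $w_t$ in $H$ by an independent copy. This changes the supremum by at most $2\eta$ and makes $H$ independent of $x_t$.

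Take a grid on $J$, including its endpoints, with mesh at most $\beta h/10$ and $O(\lambda/\beta)$ points. At a grid point $v$, the increment $H(v)-H(u-2\ell)$ is an average of $|L|$ independent centered indicators, each of variance at most $4\ell$. By Bernstein's inequality, its absolute value exceeds $\beta h/10$ with probability at most
$$2\exp(-c\beta^2nh^2/\ell)=2e^{-c\beta^2\lambda}.$$
If this happens at no grid point, monotonicity of $G$ bounds the supremum by $2\beta h/5$. In that case $|D_t-D_a|\le6\eta+2\beta h/5<\beta h$. A union bound finishes the proof. ∎

We now analyze Algorithm 1. Write $\hat D_t=p_t-\tilde x_t$, and call $t$ *exact* if $\tilde x_t=x_t$. For an item $t$ with parent $a$, the algorithm rounds the number $p_t-\hat D_a=x_t+D_t-\hat D_a$. Consequently:

- **(F1)** We always have $|\hat D_t-\hat D_a|\le1/(2q_t)$.
- **(F2)** If $a$ is exact and $|D_t-D_a|<1/(2q_t)$, then $t$ is exact.

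Set $h_k=2^{-k}/(n_0+1)$. Items in $B_{k+1}$ have $q_t<3/h_k$, and items outside $B_k$ have $q_t>1/h_k$.

We apply Lemma 3 with $\beta=1/12$, $B=B_k$ and $M=1/h_k$. This is allowed when $h_k\ge240\eta$. Choose the constant $c$ in the theorem so small that, whenever $1/h_k\le2c\tau$, the lemma applies and its bound is at most $Cn^{-4}$.

**Step 1: The initial set.** Let $\mathcal E$ be the event that every item of $B_0$ is exact. It is certain if $n_0=0$. Otherwise $1/h_0\le2c\tau$. Then Lemma 3, a union bound and (F2) give $\mathbb P(\mathcal E^c)\lesssim n^{-3}$.

**Step 2: The ancestors of an item.** Fix $t\in B_{K+1}\setminus B_K$. For $0\le k\le K$, let $a_k$ be the nearest item of $B_k$ standing below $t$, and put $a_{K+1}=t$. Either $a_{k+1}=a_k$, or $a_{k+1}$ lies in $B_{k+1}\setminus B_k$ and has parent $a_k$.

Call level $k$ *bad* if $|D_t-D_{a_k}|\ge h_k/12$. Level $K+1$ is never bad. If neither $k$ nor $k+1$ is bad, then $|D_{a_{k+1}}-D_{a_k}|<h_k/6$. By (F2), exactness then passes from $a_k$ to $a_{k+1}$.

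On $\mathcal E$, item $t$ is therefore exact if no level is bad. If the first bad level is $k\ge1$, then $a_{k-1}$ is exact, and (F1) gives
$$|\tilde x_t-x_t|=|\hat D_t-D_t|\le\frac{h_{k-1}}{12}+\sum_{j\ge k-1}\frac{h_j}2\le3h_k.$$
If level $0$ is bad, we bound the truncated error by $1$. This equals $h_0$ when $n_0=0$. When $n_0\ge1$, the event has probability $O(n^{-4})$.

**Step 3: Summing over levels.** The preceding bounds give
$$\mathbb E\min\{|\tilde x_t-x_t|,1\}^2\lesssim n^{-3}+\sum_{k:\,h_k\ge240\eta}h_k^2e^{-c\sqrt{nh_k}}+\sum_{k:\,h_k<240\eta}h_k^2.$$
Since $(h_k)$ is geometric, the first sum is $O(n^{-2})$ and the second is $O(\eta^2)$. Lemma 1 now yields the error bound.

For $t\le c\tau$, every level $k\le K$ has $1/h_k\le c\tau$. By a union bound over items and levels, all these items are exact with probability $1-O(n^{-2})$. Their order in the output depends only on their own relative ranks, and so is correct. ∎

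### 7.4 Proof of Theorem 2

By (1), it suffices to lower bound the errors in the relative ranks $\bar r_t$ for $t>n/2$. Fix such a $t$, and write $m=m_t$ and $q=q_t$.

Condition on all other relative ranks of $\pi^*$, on all other noise terms, and on any randomness of the estimator. Let $f(r)$ be the value of $\bar r_t(\gamma^*)$ when $r_t^*=r$, and let $Q_r$ be the corresponding law of $\sigma$.

The increment $f(r+1)-f(r)$ is $0$ if the $r$th lowest of the previous $m-1$ items is a prior item, and is $1$ otherwise. Unconditionally, it is $0$ with probability $n_0/(m-1)$. By choosing $c$ small, we make this probability at most $e^{-24}/2$.

For $k\ge1$, each element of $[m]$ belongs to at most two pairs of the form $\{r,r+k\}$. Applying the triangle inequality on the common part of $Q_r$ and $Q_{r+k}$ gives
$$\mathbb E|\bar r_t(\hat\gamma)-\bar r_t(\gamma^*)|\ge\frac1{2m}\sum_{r=1}^{m-k}\mathbb E\Big[\big(f(r+k)-f(r)\big)\big(1-\mathrm{TV}(Q_r,Q_{r+k})\big)\Big].\tag{5}$$

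**The term $1/n$.** Take zero noise and $k=1$, and let $J_r=[r/q,(r+1)/q]$. If no other score lies in $J_r$, then $Q_r=Q_{r+1}$.

Put $\mu_r=\sum_{s\ne t}\mathbb P(x_s\in J_r)$. Since $\sum_r\mu_r\le2n$, at most $n/6$ indices have $\mu_r>12$. Discard them. Also discard the at most six indices for which $J_r$ meets $\{1/3,1/2,2/3\}$. For large $n$, at least $m/2$ indices remain.

For a remaining $r$, items with $m_s\le2$ cannot have a score in $J_r$. For the others,
$$\mathbb P(x_s\in J_r)\le\frac{q_s/q+1}{m_s}\le\frac4n+\frac13\le\frac12.$$
By independence, $J_r$ contains no other score with probability at least $e^{-2\mu_r}\ge e^{-24}$. The corresponding expectation in (5) is therefore at least $e^{-24}/2$. Thus (5) is at least a constant. Summing over $t$ gives $R\gtrsim1/n$.

**The term $\delta$.** We may now assume $\delta\ge4/n$. Take i.i.d. noise uniform on $[-\delta,\delta]$, and let $k=\lfloor\delta m/2\rfloor\ge1$. Then
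$$\mathrm{TV}(Q_r,Q_{r+k})\le \frac{k}{2\delta q}\le\frac14,\qquad \mathbb E[f(r+k)-f(r)]\ge \frac k2,\qquad m-k\ge\frac m2.$$
So (5) is at least $c\delta n$. Summing over $t$ gives $R\gtrsim\delta$. ∎

### 7.5 Proof of Theorem 3

#### Part (b)

**Upper bound.** By (3), $|p_t-x_t|\le\sup|H|+2\eta$. The Dvoretzky–Kiefer–Wolfowitz inequality [5] states that $\mathbb P(\sup|H|>v)\le Ce^{-2|L|v^2}$. Together with Lemma 1, it gives
$$\mathbb E\,d_{\rm SF}(\mathrm{Insert}(p),\gamma^*)\lesssim\delta+n^{-1/2}\tag{6}$$
for all $\delta$ and all $n_0\le n$.

**Lower bound.** Theorem 2 supplies the term $\delta$. It also settles the case $n_0<400^2$, where $\delta$ is bounded below by a constant. For larger $n_0$, take
$$\epsilon_t=(\tfrac12-V_t)/q_t.$$
This noise is independent and symmetric, and $|\epsilon_t|\le1/(2n_0)\le\delta$. Moreover,
$$z_t-\tfrac12=\frac{m_t}{q_t}\big(w_t-\tfrac12\big).$$
So the $z_t$ are independent, and each is uniform on an interval containing $I=[1/(2q_1),\,1-1/(2q_1)]$. Define
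$$Z'=\sum_t\big(z_t-\tfrac12\big)\mathbf 1\{z_t\in I\}.$$

Condition on which scores lie outside $I$, and on their values. The other scores are then i.i.d. uniform on $I$, so their order statistics are independent of their ranking. It follows that $Z'$ is conditionally symmetric given $\sigma$.

The difference $Z-Z'$ is a sum of independent symmetric terms. The $t$th has second moment at most $1/(4q_t^2)+\mathbb P(z_t\notin I)/4\le1/n_0$. Hence $\|Z-Z'\|_{L^2}\le\sqrt n/400$. Lemma 2 and (4) give $R\gtrsim n^{-1/2}$.

#### Part (a)

The lower bound is Theorem 2. If $\delta n_0$ is below the constant $c$ of Theorem 1, that theorem gives the upper bound. Otherwise $\delta\gtrsim1/n_0$, and (6) suffices when $n_0\le\sqrt n$. It remains to show that Algorithm 2 has error $O(1/n_0)$ when $n_0>\sqrt n$.

Use the notation of Section 5.1, and put $\ell=1/M$. For large $n$,
$$100\alpha^{-2}h\log n\le\ell\le200\alpha^{-2}h\log n,$$
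and there are at least $\alpha n_0/2$ anchors. We have $\delta<h/2$. Every anchor satisfies
$$n_0\le q_t\le(1+\alpha)n_0,\qquad \langle q_tz_t\rangle\le q_t\delta\le\theta+\alpha.\tag{7}$$

**Step 1: Counts measure short distances accurately.** Let $\mu$ be the empirical measure of $(z_s)_{s\in L}$. We claim that, with probability $1-O(n^{-2})$, every interval $J$ with $|J|\le4\ell$ satisfies
$$\big|\mu(J)-|J|\big|\le\begin{cases}3h&\text{if }J\subseteq[-\delta,1+\delta],\\ \alpha h&\text{if }J\subseteq[\delta,1-\delta].\end{cases}\tag{8}$$

Conditioning on the noise and applying (2) bounds $|\mathbb E\mu(J)-|J||$ by $4\delta+4/n$ in the first case, and by $4/n$ in the second. If the constant in $n_0\le cn/\log^2n$ is small enough, then $4/n\le\alpha h/4$. Under the same condition, for fixed $J$ with $|J|\le5\ell$, Bernstein's inequality gives
$$\mathbb P\big(|\mu(J)-\mathbb E\mu(J)|>\alpha h/4\big)\le2\exp(-c\alpha^2nh^2/\ell)\le n^{-4}.$$

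Take a grid of $O(n)$ points, with mesh at most $\alpha h/4$, that contains $\pm\delta$ and $1\pm\delta$. Apply a union bound to intervals with endpoints on this grid. Any other interval lies between two such intervals (the inner one possibly empty) whose lengths differ from its own by at most $\alpha h/2$. This proves (8).

**Step 2: Two shifts are detected everywhere.** Call an anchor $t$ a *witness* for $b\in\mathbb R$ if
$$\langle q_t(\epsilon_t+b)\rangle\ge\tfrac12-\alpha.$$
As a condition on $b$, this has period $1/q_t\le h$. Whatever the value of $\epsilon_t$, it holds on a subset of $[10h,11h]$ of measure at least $2\alpha/q_t\ge\alpha h$.

By Fubini's theorem, some deterministic $b^+\in[10h,11h]$ has at least $\alpha^2n_0/2$ witnesses in expectation. Choose $b^-\in[-11h,-10h]$ in the same way.

Being a witness depends only on $\epsilon_t$. Given $\epsilon_t$, a fixed interval of length $\ell/8$ in $[\delta,1-\delta]$ contains $z_t$ with probability at least $\ell/8-2h\ge\ell/16$, by (2). By independence, the probability that it contains the score of no witness for $b^+$ is at most
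$$\exp(-\alpha^2n_0\ell/32)\le n^{-3}.$$
The same holds for $b^-$. A union bound over consecutive intervals of length $\ell/8$ gives the following event probability $1-O(n^{-2})$:

> **(W)** Every open interval of length $\ell/2$ in $[\delta,1-\delta]$ contains the score $z_t$ of a witness for $b^+$, and that of a witness for $b^-$.

From now on, assume (8) and (W).

**Step 3: The geometry of the blocks.** Let $\zeta_0=-\delta$ and $\zeta_M=1+\delta$. For $0<j<M$, let $\zeta_j=\min\{v:\mu((-\infty,v])\ge j\ell\}$. Since
$$\mu((-\infty,z_t))\le p_t\le\mu((-\infty,z_t]),$$
block $P_j$ contains every item with $z_t\in(\zeta_{j-1},\zeta_j)$, and only items with $z_t\in[\zeta_{j-1},\zeta_j]$.

The open interval has $\mu$-mass at most $\ell$, and the closed interval has mass at least $\ell$. So (8) gives $\ell/2\le\zeta_j-\zeta_{j-1}\le2\ell$. In particular, the intervals of the *interior* blocks $P_2,\dots,P_{M-1}$ lie in $[\delta,1-\delta]$. By (W), each interior block contains witnesses of both kinds.

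Put $\Delta_t=p_t-z_t$. If $s$ stands below $t$, then $p_t-p_s$ lies between $\mu((z_s,z_t))$ and $\mu([z_s,z_t])$. Hence (8) implies:

- $|\Delta_s-\Delta_t|\le3h$ for items in the same or adjacent blocks;
- $|\Delta_s-\Delta_t|\le\alpha h$ if those blocks are also interior;
- $|\Delta_t|\le4h$ for $t\in P_2$, by applying (8) to intervals starting at $-\delta$.

For each interior block, let $d_j^*$ be the value of $\Delta_t$ at an arbitrary item of $P_j$.

**Step 4: A feasible sequence exists.** Round each $d_j^*$ to the nearest point $d_j$ of $\alpha h\mathbb Z$. Then $|d_2|\le5h$, and consecutive terms differ by at most $2\alpha h$. For an anchor $t\in P_j$, we have $|p_t-d_j-z_t|\le3\alpha h/2$. By (7), $\langle q_t(p_t-d_j)\rangle\le\theta+4\alpha$, as required.

**Step 5: Every feasible sequence is accurate.** Let $(d_j)$ be any feasible sequence, and put $e_j=d_j^*-d_j$. Then $|e_2|\le9h$ and $|e_{j+1}-e_j|\le3\alpha h$. For $t\in P_j$,
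$$p_t-d_j=x_t+\epsilon_t+e_j+(\Delta_t-d_j^*).\tag{9}$$

Suppose that $|e_j|$ exceeds $11h$ for some $j$. Then the sequence crosses $b^+$ or $b^-$, so some $e_i$ is within $3\alpha h$ of that value. Take a witness $t\in P_i$ for that value. Since $q_tx_t$ is an integer, (9) gives
$$\langle q_t(p_t-d_i)\rangle\ge\tfrac12-\alpha-4\alpha hq_t\ge\tfrac12-9\alpha=\theta+5\alpha.$$
This contradicts feasibility, so $|e_j|\le11h$ for all $j$.

By (9), $|\tilde x_t-x_t|\le15h$ for every item. For the two end blocks, use (9) with the adjacent interior index $j$. Lemma 1 now bounds the expected error by $C(h+1/n)\lesssim1/n_0$. ∎

### 7.6 Proof of Proposition 2

Choose a large universal constant $\lambda$, and then a small constant $\kappa$. Let $T=\lfloor\kappa\tau\rfloor$ and $A=\{T,\dots,2T-1\}$. We may assume $T\ge1$, since the bound is otherwise trivial. For small enough $c$, we then have $n_0\le T/\lambda$.

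**The estimator.** For each integer $0\le\nu\le T/\lambda$, visit $A$ from bottom to top. Apply the rounding rule of Algorithm 1 with denominators $q'_t=\nu+t+1\in[T,3T]$. The parent of each item is the one visited just before it, starting from item $0$. The *cost* of $\nu$ is the total variation of $\hat D_t=p_t-\tilde x_t$ along this sequence. Let $\hat n_0$ minimize the cost.

**Step 1: The true value has small cost.** Apply Lemma 3 with $M=2T$, $B=A\cup\{0\}$ and $\beta=1/\lambda$. With probability $1-O(n^{-2})$, consecutive offsets differ by less than $1/(2\lambda T)$. On this event, (F2) shows that $\nu=n_0$ makes every item of $A$ exact, at cost at most $1/(2\lambda)$.

Suppose that another value $\nu=n_0+d$, with $d\ne0$, has no greater cost. Its errors $e_t=\tilde x_t-x_t=D_t-\hat D_t$ then have total variation at most $1/\lambda$, starting from $e_0=0$. They also satisfy $q'_te_t+dx_t\in\mathbb Z$.

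**Step 2: A wrong value produces a low-energy chain.** Fix $d$. A *chain* of length $k$ consists of distinct items $s_1,\dots,s_k\in A$ and reals $f_1,\dots,f_k$ such that
$$q'_{s_i}f_i+dx_{s_i}\in\mathbb Z,\qquad \frac1{12T}\le|f_i|\le\frac1\lambda.$$
With $x_{s_0}=f_0=0$, its *energy* is
$$\sum_{i=1}^k\big(2T|x_{s_i}-x_{s_{i-1}}|+\lambda T|f_i-f_{i-1}|\big).$$

For $t\in A$, the variable $dw_t$ is uniform modulo one, and $|dx_t-dw_t|\le1/\lambda$. Hence $\mathbb P(\langle dx_t\rangle\ge1/4)\ge1/3$. By Hoeffding's inequality, at least $k=\lceil T/4\rceil$ items of $A$ have $\langle dx_t\rangle\ge1/4$, except with probability $e^{-cT}$.

These items have $|e_t|\ge1/(12T)$. Listing $k$ of them from bottom to top, with their errors, gives a chain. Along it, $x$ decreases by at most $2\delta$ per step, so its total variation is at most $1+4\delta k\le3/2$. The energy is therefore at most $4T$.

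**Step 3: Low-energy chains are unlikely.** We bound the expected sum of $e^{-\text{energy}}$ over all chains, one step at a time. Suppose that a chain ends with score $u$ and value $f$. Extending it by an unused item $s$ requires a new value $(j-dx_s)/q'_s$ with $j\in\mathbb Z$. Since $\lambda|d|\le T$, the added energy is at least
$$T|x_s-u|+\frac\lambda3|j-du-fq'_s|.$$

The score $x_s$ is independent of those already in the chain, and (2) gives $\mathbb E e^{-T|x_s-u|}\le 6/T$. After summing over $j$ and $s$, the expected weight of the extensions is at most
$$\frac CT\sum_{s\in A}\exp\Big(-\frac\lambda3\langle du+fq'_s\rangle\Big),\tag{10}$$
where $C$ does not depend on $\lambda$. At the first step, this is at most $C$.

At later steps, $1/(12T)\le|f|\le1/\lambda$. The numbers $du+fq'_s$ form an arithmetic progression with spacing $|f|$. At most $|f|T+2\le25|f|T$ integers occur as their nearest integers. The terms nearest to any one integer contribute at most
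$$\frac2{1-e^{-\lambda|f|/3}}\le\frac C{\lambda|f|}$$
to the sum. Thus (10) is at most $C/\lambda$.

By Markov's inequality, a chain of length $k$ and energy at most $4T$ exists with probability at most
$$e^{4T}\,C\,(C/\lambda)^{k-1}\le\lambda e^{-T},$$
provided that $\lambda$ is large enough. A union bound over the at most $T+1$ values of $\nu$ proves the probability bound. The last assertion follows from Theorem 1, because $e^{-c\tau}\lesssim\delta+1/n$. ∎

## Appendix A: Auxiliary results

### A.1 Proof of Lemma 1

Clipping $\tilde x$ to $[0,1]^n$ does not change the output, so assume that $\tilde x\in[0,1]^n$. Let $\hat\pi$ be the ranking of all $N$ items obtained by putting the prior items in the placeholders, in their true order. Let $\rho^m=(\rho^m_1,\dots,\rho^m_m)$ be the increasing rearrangement of $\pi^*(1),\dots,\pi^*(m)$.

The proof of [11, Theorem 1] gives the deterministic inequality
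$$\|\hat\pi-\pi^*\|_1\le2\sum_{t=1}^n\big|\rho^{m_t}_{\hat r_t}-\rho^{m_t}_{r^*_t}\big|.\tag{11}$$
We recall the argument. Let $v^m$ list the true ranks of the first $m$ items in the order given by $\hat\pi$. For $m=m_t$, let $\bar v$ be obtained by inserting $\pi^*(m)$ at place $\hat r_t$ in $\rho^{m-1}$. Then
$$\|v^m-\bar v\|_1=\|v^{m-1}-\rho^{m-1}\|_1,\qquad\|\bar v-\rho^m\|_1=2|\rho^m_{\hat r_t}-\rho^m_{r^*_t}|.$$
Since $v^{n_0}=\rho^{n_0}$ and $\|v^N-\rho^N\|_1=\|\hat\pi-\pi^*\|_1$, the triangle inequality gives (11).

Our $\hat r_t$ may depend on $\rho^{m}$, so we need a maximal inequality. For $m=m_t$, set
$$\Lambda_t=\max_{r\ne r_t^*}\frac{|\rho^m_r-\rho^m_{r_t^*}|}{|r-r_t^*|},$$
with $\Lambda_t=0$ if $m=1$. The entries of $\rho^m$ form a uniform $m$-subset of $[N]$, independent of $r_t^*$. Their consecutive gaps are exchangeable, and each is distributed as $\rho^m_1$. Since $\mathbb P(\rho_1^m>j)\le(1-m/N)^j$, each gap has second moment at most $2(N/m)^2$.

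Running averages of an exchangeable sequence form a reverse martingale. Doob's $L^2$ inequality, applied on both sides of $r_t^*$, gives $\|\Lambda_t\|_{L^2}\le6N/m$. Also, $|\hat r_t-r_t^*|\le2q_t|\tilde x_t-x_t|$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat\pi-\pi^*\|_1\le48N\sum_t\|\tilde x_t-x_t\|_{L^2}.$$
Deleting items cannot increase $\mathrm{KT}$. Hence (1) gives $\|\mathrm{Insert}(\tilde x)-\gamma^*\|_1\le2\|\hat\pi-\pi^*\|_1$. The lemma follows since $N\le2n$. ∎

### A.2 Proof of Lemma 2

For $a<b$, let $\xi_{ab}=\operatorname{sgn}(\pi^*(b)-\pi^*(a))$, and put $Y_m=\sum_{i<m}\xi_{im}$. Then
$$S^*:=S(\gamma^*)=\sum_{n_0<a<b\le N}\xi_{ab},\qquad\mathbb E[Z\mid\pi^*]=\sum_{m=n_0+1}^N\frac{Y_m}{2m}.$$
Two distinct variables $\xi$ have covariance $1/3$ if they share an index in the same position, $-1/3$ if they share one in different positions, and $0$ otherwise. Therefore
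$$\mathbb E[\xi_{ab}Y_m]=\begin{cases}-(a-1)/3&m=a,\\ 1/3&a<m<b,\\ (b+1)/3&m=b,\\0&\text{otherwise.}\end{cases}$$
For $n_0<a<b$, this gives
$$\mathbb E[\xi_{ab}Z]=\frac16\sum_{m=a}^b\frac1m\ge\frac{b-a}{12n}.$$
Summing over pairs yields $\mathbb E[S^*Z]\ge(n^2-1)/72\ge n^2/96$.

We also have $\mathbb E(S^*)^2=n(n-1)(2n+5)/18\le n^3$ by [9], and $\mathbb EZ^4\le n^2$. Let $\psi$ clip its argument to $[-200\sqrt n,200\sqrt n]$. Then $|Z-\psi(Z)|\le Z^2/(200\sqrt n)$. As $\psi$ is 1-Lipschitz,
$$\|Z-\psi(Z')\|_{L^2}\le\frac{\sqrt n}{200}+\frac{\sqrt n}{400}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[S^*\psi(Z')]\ge\frac{n^2}{96}-\frac{3n^2}{400}\ge\frac{n^2}{400}.$$
Conditional symmetry gives $\mathbb E[\Phi(\sigma')\psi(Z')]=0$. Hence
$$200\sqrt n\;\mathbb E|S^*-\Phi(\sigma')|\ge\mathbb E\big[(S^*-\Phi(\sigma'))\psi(Z')\big]\ge\frac{n^2}{400},$$
which proves the lemma. ∎
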